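# The Communication Complexity of Comparable Patient Representations in Federated Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals fit a shared topic model to their electronic health records so that patients at different sites are described in the same coordinates. Federated Topic-SCORE does this by estimating the topic-loading matrix, at a cost of several numbers per concept per site. We ask how many bits the patient representations themselves require, and determine the answer up to logarithmic factors. Consider $M$ sites, $n$ patients per site, $N$ counts per record and $p$ concepts of comparable frequency, and put $\lambda=Nn/p$. If a site can attain error $\varepsilon$ in its own coordinates, then attaining it in common coordinates costs about $1+1/\{\lambda(1+\lambda)\varepsilon^2\}$ broadcast bits in total. This cost decreases as sites grow, and is polylogarithmic at the optimal error $N^{-1/2}$ once $n\ge p/\sqrt N$. Below the single-site error, the cost jumps by a factor of $n$, to $p/(N\varepsilon^2)$. The upper bounds use non-iterative polynomial-time protocols. The lower bounds hold for arbitrary interactive protocols.

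## 1 Introduction

A topic model summarizes an electronic health record (EHR) by a short vector of membership weights. A risk score or subgroup rule built on these vectors at one hospital can be used at another only if both hospitals use the same coordinates. Federation thus serves two purposes: it makes representations comparable, and it may make them more accurate.

Yan et al. [1] pursue both through the $p\times K$ topic-loading matrix $A$. In their Federated Topic-SCORE, every site uploads $p(K+1)$ numbers, the server estimates $A$, and the sites regress their records on the estimate. Their guarantees require $Nn\gtrsim p^2$. For a user who wants the representations, however, $A$ is a nuisance parameter. We ask: **how many bits must the sites exchange to represent all their patients, to a given accuracy, in one coordinate system?** We find that the two purposes have very different prices.

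Three lines of work are closest to ours. First, Ke and Wang [2] and Klopp et al. [3] estimate membership weights from centralized data. Cai and Zhang [4] show that one singular subspace of a noisy matrix can be estimable when the other is not. These works have no communication constraint. Second, distributed principal component analysis averages projectors [5] or aligns local bases with a reference [6, 7]. Its target is the shared subspace, and its messages have length at least $p$. Embeddings have also been aligned through shared landmark inputs [8], without communication lower bounds. Third, Hadar et al. [9] determine the two-party cost of estimating a correlation, and Liu [10] treats sparse binary sources. Their results contain two-party analogues of the factors $\lambda^{-2}$ and $\lambda^{-1}$ below, respectively, and we build on their method. To our knowledge, the communication complexity of the representations has not been studied.

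We make three contributions.

- We show that one short broadcast makes all sites comparable. Its length is polylogarithmic when $n\ge p/\sqrt N$, which is a weaker requirement than $Nn\gtrsim p^2$.
- We prove a matching lower bound for any number of sites and rounds. The proof converts a small rotation of one site's coordinates into a weak correlation, and applies an information inequality that charges the two parties separately.
- We determine the cost of every smaller attainable error, and show that it jumps by a factor of $n$ at the single-site error.

## 2 Problem setup and method

### 2.1 Federated representation model

We use the model of [1] with $M\ge2$ sites and fixed $K\ge3$. The columns of $A$ are probability vectors. Patient $i\le n$ at site $m$ has a fixed unknown membership vector $w_i^{(m)}$ in the probability simplex. The record consists of $N$ draws, called *tokens*, from $Aw_i^{(m)}$, and all tokens are independent. Write $W^{(m)}=[w_1^{(m)},\dots,w_n^{(m)}]$. Let $a_j^\top$ be row $j$ of $A$, and set $h_j=\|a_j\|_1$ and $\Sigma_A=\sum_j a_ja_j^\top/h_j$.

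**Assumption 1 (Regularity).** For a fixed, sufficiently small $c_0>0$:

1. every topic has an anchor concept, meaning a row of $A$ supported on that topic alone;
2. $c_0K/p\le h_j\le K/(c_0p)$ for every $j$;
3. $\Sigma_A\succeq c_0I$, and $n^{-1}W^{(m)}W^{(m)\top}\succeq c_0I$ for every $m$.

**Remark 1 (Unequal concept frequencies).** This is the assumption of [1] with an added upper bound on $h_j$. That bound can be dropped if the sites share a probability vector $\mu$ with $\mu_j\asymp h_j$. As in [11], split concept $j$ at random into $\lceil p\mu_j\rceil$ equally likely copies. This at most doubles $p$, makes every row mass of order $1/p$, and preserves the anchors, $\Sigma_A$ and the memberships.

### 2.2 Common coordinates and communication cost

Site $m$ outputs a vector $\hat z_i^{(m)}\in\mathbb R^K$ for each of its patients. The outputs stay at the site. We measure their error by

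$$
\operatorname{Err}^2=\min_{T\in\mathcal T}\frac1{nM}\sum_{m,i}\big\|\hat z_i^{(m)}-Tw_i^{(m)}\big\|^2 .
$$

Here $\mathcal T$ is the set of $K\times K$ matrices with singular values in $[\kappa^{-1},\kappa]$, for a sufficiently large constant $\kappa$. The same $T$ must serve every site. Such a change of coordinates does not affect linear, logistic or Cox models in the memberships. Corollary 1 treats the memberships themselves.

Protocols write bits on a public board, so a broadcast is counted once. They may use public and private randomness and any number of rounds. The board and the public randomness determine who writes next. Let $\mathsf C(\varepsilon)$ be the least $B$ for which some protocol always writes at most $B$ bits and has $\mathbb P(\operatorname{Err}\le\varepsilon)\ge0.9$ for all parameters satisfying Assumption 1. Define

$$
\lambda=\frac{Nn}p,\qquad \ell=\log(pnMN),\qquad
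\varepsilon_{\rm loc}^2=\frac1N+\frac p{N^2n},\qquad
\varepsilon_{\rm pool}^2=\frac1N+\frac p{N^2nM}.
$$

Constants $c,C,C_0,\dots$ depend only on $K,c_0,\kappa$.

### 2.3 Federated alignment

Each site splits every record at random into six parts of $N'=\lfloor N/6\rfloor$ tokens. Let $Y_r$ be $\sqrt p$ times the site's $p\times n$ frequency matrix for part $r$. The site takes the top $K$ right singular vectors of $Y_1^\top Y_2$, multiplies them by $\sqrt n$, and rounds the entries to a grid of small constant mesh. Call the result $V_m$, with rows $v_i^\top$.

A *sketch of size $s\le nN'$* keeps each token of one further part independently with probability $s/(nN')$, and equals

$$
F=\frac{\sqrt p}{s}\sum_{\text{kept tokens}}e_{\text{concept}}\,v_{\text{patient}}^\top\in\mathbb R^{p\times K}.
$$

It is *full* if $s=nN'$. Each nonzero row takes $O(\ell)$ bits to write exactly.

Put $A_*=\sqrt pA$, $\Gamma=A_*^\top A_*$ and $H_m=W^{(m)}V_m/n$. Given $V_m$, a sketch from site $m$ has mean $A_*H_m$. It may be a poor estimate of this mean, but its product with an independent sketch from site 1 can still estimate the small matrix $H_m^\top\Gamma H_1$ well. That matrix suffices for alignment.

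> **Algorithm 1.** Input: an accuracy parameter $\varepsilon_0\ge\varepsilon_{\rm pool}$.
>
> **Local step.** Site $m$ forms full sketches $F_m,F_m'$ from parts 4 and 5. Site 1 reserves part 3 for a reference sketch $F_0$.
>
> **Communication.** Use one of three cases.
>
> **(A)** If $\varepsilon_0\ge\varepsilon_{\rm loc}$ and $\lambda<C_1\ell$, site 1 posts $F_0$ with size $s=\min\{nN',(1+\lambda^{-1})\varepsilon_0^{-2}\}$. Site $m$ computes $J_m=F_m^\top F_0$.
>
> **(B)** If $\varepsilon_0\ge\varepsilon_{\rm loc}$ and $\lambda\ge C_1\ell$, site 1 takes $F_0$ full, with orthonormal column basis $U_0$. It posts $U_0^\top F_0$ and the message of Lemma 3. From these, site $m$ computes an estimate $J_m$ of $F_m^\top F_0$.
>
> In both cases, set $G_m^\top=J_m^\#F_m^\top$. Here $J^\#=J^{-1}$ if $\sigma_{\min}(J)$ exceeds a small constant, and $J^\#=0$ otherwise.
>
> **(C)** If $\varepsilon_0<\varepsilon_{\rm loc}$, let $M'=\lceil p/(nN^2\varepsilon_0^2)\rceil\le M$. Site 1 posts a full $F_0$, and sites $m\le M'$ post $F_m,F_m'$. All sites use $G=\frac1{M'}\sum_{m\le M'}F_m'F_m^\top F_0$ as their $G_m$.
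>
> **Output.** Site $m$ returns $\hat z_i^{(m)}=G_m^\top Y_6e_i$.

## 3 Theoretical guarantees

Throughout, Assumption 1 holds, $p\ge C_0$, $n\ge K+1$, $N\ge C_0\ell$, and $\varepsilon$ is below a small constant. Appendix A contains the proofs.

**Theorem 1 (Non-iterative upper bounds).** Suppose $N^2n\ge C_0p\ell^2$. Algorithm 1 runs in polynomial time and gives the following bounds.

(a) If $\varepsilon\ge C_2\varepsilon_{\rm loc}$, only site 1 writes, and

$$
\mathsf C(\varepsilon)\le C\ell^7\Big\{1+\frac1{\lambda(1+\lambda)\varepsilon^2}\Big\}.
$$

For $\lambda\le1$, the factor $\ell^7$ can be replaced by $\ell$.

(b) If $C_2\varepsilon_{\rm pool}\le\varepsilon<C_2\varepsilon_{\rm loc}$, then $\mathsf C(\varepsilon)\le C\ell\,p/(N\varepsilon^2)$.

The sample-size condition permits $NnM\ll p$. Accurate and comparable representations are therefore possible even when most concepts never occur in the pooled data.

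**Theorem 2 (Lower bounds for interactive protocols).**

(a) $\displaystyle \mathsf C(\varepsilon)+C\log(1/\varepsilon)\ge\frac{c}{\ell^4\lambda(1+\lambda)\varepsilon^2}$.

(b) If $\varepsilon\le c\,\varepsilon_{\rm loc}$, then $\mathsf C(\varepsilon)+C\log(1/\varepsilon)\ge c\,p/(N\varepsilon^2)$.

(c) If $\varepsilon\le c\,\varepsilon_{\rm pool}$, then $\mathsf C(\varepsilon)=\infty$.

Under the condition of Theorem 1, the two theorems give the following table. Costs are determined up to logarithms, and thresholds up to constants.

| Target error | Total bits |
|---|---|
| $\varepsilon\gtrsim\varepsilon_{\rm loc}$, with $\lambda\ge1$ | $1+1/(\lambda^2\varepsilon^2)$ |
| $\varepsilon\gtrsim\varepsilon_{\rm loc}$, with $\lambda\le1$ | $1/(\lambda\varepsilon^2)$ |
| $\varepsilon_{\rm pool}\lesssim\varepsilon\ll\varepsilon_{\rm loc}$ | $n/(\lambda\varepsilon^2)$ |
| $\varepsilon\ll\varepsilon_{\rm pool}$ | impossible |

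When $\lambda\ge1$, both thresholds have order $N^{-1/2}$. Communication then serves only to align the sites, and the optimal error costs about $1+p^2/(n^2N)$ bits.

When $\lambda$ is small and $M$ is large, error $C_2\varepsilon_{\rm loc}$ costs about $N$ bits, the size of one record. Reducing it to $c\,\varepsilon_{\rm loc}$ costs about $nN$ bits, the size of a whole site's data.

The map $T$ can be removed if one site has pure-topic patients, as in [3] and the simulations of [1]. The site need not know who they are.

**Corollary 1 (Membership recovery).** Suppose $W^{(1)}$ contains the columns $e_1,\dots,e_K$. Under the conditions of Theorem 1, and if $\sqrt\ell\,\varepsilon\le c$, another $O(\ell)$ bits let all sites estimate their memberships. With probability at least $0.9$, the root-mean-square error is at most $C\sqrt\ell\,\varepsilon$, up to one common permutation of the topics. Theorem 2 also holds for this class and loss.

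## 4 Discussion, limitations, and broader impact

The results support the non-iterative design advocated in [1], since interaction saves at most logarithmic factors at any accuracy covered by the table. They also show that its $MpK$ numbers far exceed what comparable representations require. Our protocols do not replace that method when the concept loadings are wanted for clinical interpretation.

There are several limitations. First, we have not optimized constants or logarithms and report no experiments, so we claim no savings at any particular sample size. Second, the upper bounds need $N^2n\gtrsim p\ell^2$, and concept frequencies that are comparable or known up to constants. Third, without pure-topic patients we do not determine the additional cost of identifying $T$. Finally, short messages are not a privacy guarantee. A row of a sparse sketch may come from a single token.

## Appendix A. Proofs and technical details

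We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Assumption 1 implies that every token probability is at most $C/p$, and that $cI\preceq\Gamma\preceq CI$.

### A.1 Local scores and sketches

**Lemma 1 (Local scores).** Under the conditions of Theorem 1, with probability at least $0.99$, every $H_m$ has singular values in $[\sqrt{c_0}/2,\,2]$.

*Proof.* We use matrix Bernstein [12]. A sum of independent centered $d_1\times d_2$ matrices $X_t$, each of norm at most $R$, has norm at most $C(\sqrt{vx}+Rx)$ with probability at least $1-(d_1+d_2)e^{-x}$. Here $v$ bounds both $\|\sum\mathbb EX_tX_t^\top\|$ and $\|\sum\mathbb EX_t^\top X_t\|$.

Fix a site and put $E_r=Y_r-A_*W$. For a fixed matrix $Z$ with $p$ rows, $Z^\top E_r$ is a sum over tokens. Its terms have norm at most $C\sqrt p\|Z\|_{2,\infty}/N$, and its two variances are at most $Cn\|Z\|^2/N$ and $C\|Z\|_F^2/N$. For each $Z$ used below, with probability at least $1-e^{-3\ell}$,

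$$
\|Z^\top E_r\|\le C\sqrt{\ell\,(n\|Z\|^2+\|Z\|_F^2)/N}+C\ell\sqrt p\,\|Z\|_{2,\infty}/N .
$$

Taking $Z=I_p$ and $Z=e_j$, and using $N\ge\ell$, gives

$$
\|Y_1\|^2\le C(n+\ell p/N),\qquad
\|Y_1\|_{2,\infty}\le C\big(\sqrt{n/p}+\sqrt{\ell n/N}+\ell\sqrt p/N\big).
$$

Now take $Z=A_*W$ with $r=1$, and, conditionally on part 1, $Z=Y_1$ with $r=2$. With $u=\sqrt{\ell/N}+\ell\sqrt{p/(nN^2)}$, this yields

$$
n^{-1}\|Y_1^\top Y_2-W^\top\Gamma W\|\le C(u+u^2).
$$

The right side is arbitrarily small for large $C_0$. The matrix $W^\top\Gamma W/n$ has rank $K$ and nonzero eigenvalues at least $c$. Hence the top $K$ right singular vectors of $Y_1^\top Y_2$ span a space close to the row space of $W$. The singular values of $W/\sqrt n$ lie in $[\sqrt{c_0},1]$, and rounding changes $H_m$ by a small constant. A union bound over sites completes the proof. ∎

In the upper-bound proofs we condition on parts 1 and 2 and assume this event.

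**Lemma 2 (Sketch moments).** Let $F,F'$ be independent sketches of sizes $s,s'$, with means $A_*H,A_*H'$. For every fixed $f\in\mathbb R^p$,

$$
\mathbb E\|f^\top(F-A_*H)\|^2\le C\|f\|^2/s,\qquad \mathbb E\|F\|_F^2\le C(1+p/s),
$$

$$
\mathbb E\|F^\top F'-H^\top\Gamma H'\|_F^2\le C\Big(\frac1s+\frac1{s'}+\frac p{ss'}\Big).
$$

*Proof.* A token of patient $i$ contributes variance at most

$$
\frac p{s^2}\cdot\frac s{nN'}\cdot\frac{C\|f\|^2}p\,\|v_i\|^2.
$$

Summing and using $\sum_i\|v_i\|^2\le Cn$ gives the first bound. Taking $f=e_j$ and summing over $j$ gives the second. For the third, apply the first two to $F^\top(F'-A_*H')+(F-A_*H)^\top A_*H'$. ∎

### A.2 Aligning nearby subspaces by phases

For two subspaces at distance $\delta$, comparing $d$ random projections gives an alignment error of order $\delta/\sqrt d$. The next lemma improves this to about $\delta^2/\sqrt d$ by packing many projections into one angle. Its doubling step comes from phase estimation [13], which [14] applies to quantum reference frames.

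**Lemma 3 (Phase message).** Let $e^{-\ell}\le\delta\le c$ and $C\ell\le d\le e^{C\ell}$. A sender holds $U_0\in\mathbb R^{p\times K}$ with orthonormal columns. Using public randomness, it can post $O(d\ell^2)$ bits with the following property. Any receiver holding an orthonormal $U$ with $\min_{O^\top O=I}\|UO-U_0\|_F\le\delta$ can compute $U_0^\top U$ to error $C\delta^2\ell\sqrt{\ell/d}$, with probability at least $1-e^{-2\ell}$.

*Proof.* Each step uses fresh public vectors $g\sim N(0,I_p)$. Posted numbers are truncated and rounded to $O(\ell)$ bits, which makes those errors negligible.

*Step 1: coarse alignment.* The sender posts $U_0^\top g$ for $d$ vectors. With probability at least $1-2e^{-cd}$, the corresponding normalized Gaussian map distorts norms on the column space of $[U_0,U]$ by a factor of at most 2. The receiver chooses the orthogonal $O$ that best matches the projections, and so obtains $\|UO-U_0\|_F\le4\delta$. Replace $U$ by $UO$ and put $S=U_0^\top U$.

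*Step 2: the symmetric part.* The sender posts $d$ more projections. The Gaussian vector $(U_0-U)^\top g$ has covariance $2I-S-S^\top$, whose norm is at most $16\delta^2$. Its sample covariance therefore gives $S+S^\top$ to error $C\delta^2\sqrt{\ell/d}$.

*Step 3: the antisymmetric part.* Fix $k<l$. Define the complex variables $\xi=g^\top U_0(e_k+\mathrm ie_l)$ and $\zeta=g^\top U(e_k+\mathrm ie_l)$. Then

$$
\mathbb E\,\zeta\bar\xi=S_{kk}+S_{ll}+\mathrm i(S_{kl}-S_{lk}).
$$

Let $\alpha=O(\delta)$ be the argument of this number. Since $S_{kl}-S_{lk}=(S_{kk}+S_{ll})\tan\alpha$, it suffices to estimate $\alpha$.

Put $\zeta'=e^{-\mathrm i\alpha}\zeta$ and $\operatorname{ph}(z)=z/|z|$. As vectors in $\mathbb R^2$, both $\xi$ and $\zeta'$ are standard Gaussian. Their cross-covariance is symmetric because $\mathbb E\zeta'\bar\xi$ is real. Reflecting both in an eigen-axis of that matrix preserves their joint law and conjugates $\zeta'\bar\xi$. Hence

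$$
\mathbb E\operatorname{ph}(\zeta\bar\xi)=\rho e^{\mathrm i\alpha}\quad\text{with }\rho\text{ real}.
$$

We have $\mathbb E|\zeta'-\xi|^2\le\mathbb E|\zeta-\xi|^2\le C\delta^2$. Gaussian regression then gives $\mathbb E[\,|\zeta'-\xi|^2\mid\xi]\le C\delta^2(1+|\xi|^2)$. Also, $|\operatorname{ph}\zeta'-\operatorname{ph}\xi|\le2\min\{1,|\zeta'-\xi|/|\xi|\}$, and $|\xi|^2$ has a bounded density. It follows that

$$
1-\rho=\tfrac12\mathbb E|\operatorname{ph}\zeta'-\operatorname{ph}\xi|^2
\le C\,\mathbb E\min\{1,\delta^2(1+|\xi|^{-2})\}\le C_3\delta^2\log(1/\delta).
$$

Let $s_*$ be the largest power of two not exceeding $1/\{2C_3\delta^2\log(1/\delta)\}$. For each $s=1,2,4,\dots,s_*$, take $d$ blocks of $s$ vectors. For each block, the sender posts the single number $\prod\operatorname{ph}\bar\xi$, and the receiver multiplies it by $\prod\operatorname{ph}\zeta$. The product has modulus one and mean $\rho^se^{\mathrm is\alpha}$, where $\rho^s\ge1/2$.

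By Hoeffding's inequality, averaging over the blocks gives $s\alpha$ modulo $2\pi$ to error $\gamma=C\sqrt{\ell/d}\le1/2$. The case $s=1$ determines $\alpha$ to error $\gamma$. Knowing $\alpha$ to error $\gamma/s$ selects the correct branch at scale $2s$, because $3\gamma<\pi$. The final error is $\gamma/s_*\le C\delta^2\ell\sqrt{\ell/d}$.

There are $O(\ell)$ scales. This gives the bit count, and a union bound gives the probability. ∎

### A.3 Proof of Theorem 1

Run Algorithm 1 with $\varepsilon_0=\varepsilon/C_2$. Suppose $T$ does not depend on part 6. Conditionally on everything else,

$$
\mathbb E\|\hat z_i^{(m)}-Tw_i^{(m)}\|^2\le\mathcal E_m:=\|G_m^\top A_*-T\|^2+C\|G_m\|_F^2/N .
$$

In each case we find an event $\mathcal G$, independent of part 6 and of conditional probability at least $0.98$, on which $T\in\mathcal T$ and the bit bound holds, and for which

$$
\mathbb E[\mathcal E_m\mathbf 1_{\mathcal G}]\le C\varepsilon_0^2\quad\text{for all }m.\tag{1}
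$$

Markov's inequality then proves the theorem for large $C_2$. Write $J_m^0=H_m^\top\Gamma H_1$, whose singular values lie in $[c,C]$.

*Case (A).* Let $\mathcal G$ be the event that at most $100s$ tokens are kept, and let the protocol abort otherwise. The cost is $O(\ell s)$. This gives both bounds in (a), since

$$
s\le\frac{(1+\lambda)^2}{\lambda(1+\lambda)\varepsilon_0^2}.
$$

Because $\varepsilon_0\ge\varepsilon_{\rm loc}$, we have $(1+\lambda^{-1})\varepsilon_0^{-2}\le N$, and so $s\ge c(1+\lambda^{-1})\varepsilon_0^{-2}$. Lemma 2 gives

$$
\mathbb E[\|J_m-J_m^0\|^2\mathbf 1_{\mathcal G}]\le C\varepsilon_0^2.\tag{2}
$$

Set the threshold in $J^\#$ to half the lower bound on $\sigma_{\min}(J_m^0)$. Then $\|J_m^\#\|\le C$ and $\|J_m^\#-(J_m^0)^{-1}\|\le C\|J_m-J_m^0\|$ always hold. With $T=H_1^{-1}$,

$$
G_m^\top A_*-T=J_m^\#(F_m-A_*H_m)^\top A_*+\{J_m^\#-(J_m^0)^{-1}\}H_m^\top\Gamma .
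$$

Lemma 2 and (2) bound the two terms. Moreover, $\mathbb E\|G_m\|_F^2/N\le C(1+\lambda^{-1})/N=C\varepsilon_{\rm loc}^2$. This proves (1).

*Case (B).* For a full sketch, $\|F-A_*H\|_F$ has mean at most $C/\sqrt\lambda$. Changing one token of patient $i$ changes it by at most $\sqrt{2p}\|v_i\|/(nN')$, and the squares of these bounds sum to at most $C/\lambda$. By the bounded-differences inequality, with probability at least $0.99$ all of $F_0,\dots,F_M$ are within $C\sqrt{\ell/\lambda}$ of their means.

On this event, their column bases $U_0,\dots,U_M$ satisfy Lemma 3 with $\delta=C\sqrt{\ell/\lambda}$. Take $d\asymp\ell+\ell^5/(\lambda\varepsilon_0)^2$. Outside a further event of probability $0.01$, every site obtains

$$
F_m^\top F_0=(F_m^\top U_m)(U_m^\top U_0)(U_0^\top F_0)
$$

to error $C\varepsilon_0$. Thus (2) holds by Lemma 2, and the argument of case (A) applies. The cost is $O(d\ell^2)$, as claimed.

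*Case (C).* Put $J_m=F_m^\top F_0$. By Lemma 2 and Markov's inequality, the event

$$
\mathcal G=\Big\{\frac1{M'}\sum_{m\le M'}\|J_m-J_m^0\|^2\le C\varepsilon_{\rm loc}^2\Big\}
$$

has probability at least $0.99$. Here $\varepsilon_{\rm loc}$ is small because $C_0$ is large. On $\mathcal G$, the matrix $\bar H=\frac1{M'}\sum H_mJ_m$ is therefore close to $(\frac1{M'}\sum H_mH_m^\top)\Gamma H_1$. Hence $T=\bar H^\top\Gamma$ belongs to $\mathcal T$.

Condition also on parts 3 and 4. Then $G$ is an average of independent terms and has mean $A_*\bar H$. On $\mathcal G$, Lemma 2 gives $\mathbb E\|f^\top(G-A_*\bar H)\|^2\le C\|f\|^2/(M'nN)$. It follows that

$$
\mathbb E\,\mathcal E_m\le C\Big(\frac1N+\frac p{M'nN^2}\Big)\le C\varepsilon_0^2 .
$$

A full sketch has at most $\min\{nN,p\}$ nonzero rows. The cost is thus at most $C\ell\{p/(N\varepsilon_0^2)+\min(nN,p)\}$. Finally, $\min(nN,p)\le2p/(N\varepsilon_{\rm loc}^2)\le2p/(N\varepsilon_0^2)$. ∎

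### A.4 An information inequality with separate costs

The identity in Step 1 below underlies the lower bounds of [9, 10]. Step 2 is the usual direct-sum argument [16], and Step 3 uses the cut-and-paste property of [17].

**Lemma 4 (Sparse weak correlation).** Under $P$, let $(X_j,Y_j)_{j\le q}$ be independent pairs, and put $Q=P_X\otimes P_Y$. Each variable may take a blank value $\bot$, with $P(X_j\ne\bot)\le a$ and $P(Y_j\ne\bot)\le b$. Suppose pair $j$ has density $1+r_j$ relative to the product of its marginals, where $|r_j|\le\theta\le1/2$ and $r_j=0$ if either argument is blank.

Alice holds $X$ and Bob holds $Y$. They run a deterministic protocol with transcript $\Pi$, writing $B_A$ and $B_B$ bits in expectation under $P$. Then

$$
\operatorname{KL}(P_{\Pi X}\|Q_{\Pi X})\le512\,\theta^2(bB_A+aB_B).
$$

*Proof. Step 1: an identity.* Call $U$ *rectangular* if its density given $(x,y)$ has the form $\mathsf p_{xy}(u)=\alpha_u(x)\beta_u(y)$. Transcripts are rectangular. Write $D_Z=\operatorname{KL}(P_Z\|Q_Z)$, where $U$ is generated by the same channel under both laws.

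Under $Q$, the inputs are independent given a rectangular $U$. Expanding $I(X;Y)=D_{UXY}$ by the chain rule therefore gives

$$
I(X;Y)-I(X;Y\mid U)=D_{UX}+D_{UY}-D_U.\tag{3}
$$

Mutual informations are taken under $P$. The right side of (3) lies between $D_{UX}$ and $D_{UX}+D_{UY}$.

*Step 2: reduction to one pair.* Put $U_j=(\Pi,X_{<j},Y_{>j})$. Given $(X_{\le j},Y_{\ge j})$, the variables $X_{>j}$ and $Y_{<j}$ are independent. Hence $U_j$ is rectangular in $(X_j,Y_j)$. The chain rule and independence of the pairs give

$$
I(X;Y)=\sum_jI(X_j;Y_j),\qquad I(X;Y\mid\Pi)\ge\sum_jI(X_j;Y_j\mid U_j),
$$

$$
\sum_jI(X_j;U_j\mid Y_j)\le\sum_jI(X_j;\Pi\mid X_{<j},Y)=I(X;\Pi\mid Y)\le B_A .
$$

Symmetrically, $\sum_jI(Y_j;U_j\mid X_j)\le B_B$. By (3), it remains to prove, for one pair and any rectangular $U$, that

$$
D_{UY}\le256\,\theta^2\{b\,I(X;U\mid Y)+a\,I(Y;U\mid X)\}.\tag{4}
$$

The same bound for $D_{UX}$ follows by symmetry.

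*Step 3: one pair.* We may take $a,b>0$ to be the exact non-blank probabilities. Independently draw $X_1,X_2$ from $P_X(\cdot\mid X\ne\bot)$, $Y_1$ from $P_Y(\cdot\mid Y\ne\bot)$, and $(X_0,Y_0)$ from $Q$. Let $\mathsf h^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$.

For blank $y$, we have $P_{U\mid y}=Q_{U\mid y}$. For other $y$, the equality of marginals gives $\mathbb E\,r(X_1,y)=0$, so

$$
P_{U\mid y}-Q_{U\mid y}=a\,\mathbb E[r(X_1,y)(\mathsf p_{X_1y}-\mathsf p_{X_2y})],\qquad Q_{U\mid y}\ge a\,\mathbb E\,\mathsf p_{X_1y}.
$$

Factor the difference of densities through their square roots and apply Cauchy–Schwarz. This gives $\chi^2(P_{U\mid y}\|Q_{U\mid y})\le4a\theta^2\,\mathbb E\,\mathsf h^2(\mathsf p_{X_1y},\mathsf p_{X_2y})$. Using $\operatorname{KL}\le\chi^2$ and the triangle inequality,

$$
D_{UY}\le16ab\theta^2\,\mathbb E\,\mathsf h^2(\mathsf p_{X_1Y_1},\mathsf p_{X_0Y_0}).
$$

Rectangularity implies $\mathsf h(\mathsf p_{xy},\mathsf p_{x'y'})=\mathsf h(\mathsf p_{xy'},\mathsf p_{x'y})$. Therefore

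$$
D_{UY}\le32ab\theta^2\big\{\mathbb E\,\mathsf h^2(\mathsf p_{X_1Y_0},\mathsf p_{X_0Y_0})+\mathbb E\,\mathsf h^2(\mathsf p_{X_0Y_1},\mathsf p_{X_0Y_0})\big\}.
$$

Now $a\operatorname{Law}(X_1)\le P_X$, $Q\le2P$ and $\mathsf h^2\le\operatorname{KL}$. Thus

$$
a\,\mathbb E\,\mathsf h^2(\mathsf p_{X_1Y_0},\mathsf p_{X_0Y_0})\le4\,\mathbb E_Q\,\mathsf h^2(\mathsf p_{XY},P_{U\mid Y})\le8I(X;U\mid Y).
$$

The other term is symmetric, and (4) follows. ∎

### A.5 A small rotation as a weak correlation

Lemma 4 compares a law with independence, whereas the sites' data are dependent both before and after a rotation. Hadar et al. [9] use common randomness to shift a scalar correlation to zero. The next lemma does the same for a rotation, by splitting it into small local circulations. Let $\mathbb D$ be the unit disk and $R_\eta$ the rotation by angle $\eta$.

**Lemma 5 (Decomposition of a rotation).** Let $f_x(\sigma)$ be a probability mass function in $x$ for each $\sigma\in\mathbb R^2$. Suppose every $\log f_x$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $P_\eta$ be the law of $(\xi,\sigma)$ when $\sigma$ is uniform on $\mathbb D$ and $\xi\sim f(R_\eta\sigma)$. For $0<\eta\le c\Lambda^{-2}$, there is a random index $\omega$ such that

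$$
P_0=\mathbb E\,Q_\omega,\qquad P_\eta=\mathbb E\,(1+r_\omega)Q_\omega .
$$

Here $Q_\omega$ is a product law, $(1+r_\omega)Q_\omega$ has the same marginals, and $|r_\omega|\le C\eta\Lambda^2$.

*Proof.* Write $\{u,v\}=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v$, and define

$$
\psi(\sigma)=\tfrac12\min(\|\sigma\|^2-1,0),\qquad \Phi_x(\sigma)=\int_0^\eta f_x(R_s\sigma)\,ds .
$$

On $\mathbb D$, the operator $\{\psi,\cdot\}$ is the angular derivative. So $\{\psi,\Phi_x\}=f_x(R_\eta\sigma)-f_x(\sigma)$ almost everywhere there. Also, $\sum_x\Phi_x=\eta$, and $\|\nabla\Phi_x\|\le\Lambda\Phi_x\le C\eta\Lambda f_x$ on $\mathbb D$.

Let $(\chi_v)$ be the bilinear partition of unity on the grid $\Lambda^{-1}\mathbb Z^2$. The function $\chi_v$ is supported on the square $S_v$ of side $2/\Lambda$ centered at $v$. Define the following densities relative to counting measure times the uniform law on $\mathbb D$:

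$$
\mu_v(x,\sigma)=\tfrac14e^{-2}f_x(v)\mathbf 1_{S_v}(\sigma),\qquad \Delta_v(x,\sigma)=\{\psi\chi_v,\Phi_x\}(\sigma).
$$

Each $\mu_v$ is a product measure. Almost every point lies in four squares, so the Lipschitz bound gives $\sum_v\mu_v\le P_0$. Moreover, $\sum_v\Delta_v=P_\eta-P_0$. Since $\|\nabla(\psi\chi_v)\|\le C\Lambda$, we have $|\Delta_v|\le C\eta\Lambda^2\mu_v$.

Both marginals of $\Delta_v$ vanish. Its sum over $x$ is zero because $\sum_x\Phi_x$ is constant. Its integral over $\sigma$ is zero by integration by parts, because $\psi\chi_v$ is Lipschitz and supported in $\mathbb D$.

Let $\omega=v$ with probability equal to the mass of $\mu_v$. In that case, let $Q_\omega$ be the normalization of $\mu_v$, and let $r_\omega=\Delta_v/\mu_v$. With the remaining probability, draw $\omega$ as a point from the normalization of $P_0-\sum_v\mu_v$. In that case, let $Q_\omega$ be the point mass at $\omega$, and let $r_\omega=0$. ∎

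### A.6 A least favorable family

**Topics.** Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors with sum zero. Put $q=\lfloor p/4\rfloor$, and draw $\sigma_1,\dots,\sigma_q$ independently and uniformly from $\mathbb D$. Use $2q$ concepts $(j,\pm)$, with

$$
A((j,\pm),k)=\frac{1\pm\langle u_k,\sigma_j\rangle}{4q},\qquad k\le3 .
$$

Give each of these three topics one anchor of mass $1/p$. Divide the other concepts into $K-2$ nearly equal blocks. Topics 1–3 spread their remaining mass uniformly over the first block. Each further topic is uniform on its own block.

All row masses have order $1/p$, and

$$
x^\top\Sigma_Ax\ge\frac16\Big(\sum_{k\le3}x_k\Big)^2+\frac1{6q}\sum_j\Big\langle\sum_{k\le3}x_ku_k,\sigma_j\Big\rangle^2+\sum_{k>3}x_k^2 .
$$

So $A$ satisfies Assumption 1 when $q^{-1}\sum_j\sigma_j\sigma_j^\top\succeq I/8$. This event has probability at least $0.99$.

**Memberships.** A patient *with coordinate* $t\in\mathbb R^2$, where $\|t\|\le1/4$, has weights $w(k)=(1+2\langle u_k,t\rangle)/3\ge1/6$ for $k\le3$. This patient's tokens on pair $j$ have sign $\pm$ with probability $(1\pm\langle t,\sigma_j\rangle)/2$.

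Site 1 has nearly equal numbers of pure patients for all topics. Every other site has $K+1$ nearly equal groups. Group 0 has coordinate $0$, group $k\in\{1,2,3\}$ has coordinate $u_k/4$, and group $k>3$ is pure for topic $k$.

Put $\tau=C_4\varepsilon\le1/4$. We perturb the sites $m\ge2$ independently, under one of two priors.

- **Rotation prior.** Apply $R_{-\phi_m}$ to all coordinates at site $m$. Here $\phi_m$ is uniform on $\{\eta,2\eta,\dots,2L\eta\}$, where $\eta=\tau/L$ and $L$ is a large integer.
- **Sign prior.** Give patient $i$ of group 0 the coordinate $(\tau\varsigma_i,0)$, with independent uniform signs $\varsigma_i$.

Under both priors, the membership condition of Assumption 1 holds.

**Poissonization.** Give each patient $\operatorname{Poisson}(4N)$ tokens, and run the protocol on $N$ of them chosen at random, padding short records arbitrarily. Some record is short with probability at most $nMe^{-N}\le0.01$. Given the memberships, different pairs are now independent. The number of tokens of a patient on a pair is independent of $\sigma$ and of the perturbations. On a given pair, the probabilities that site $m$ has a token and that some other site has one are at most, respectively,

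$$
a=\min(1,C\lambda),\qquad b=\min(1,CM\lambda).
$$

**Two-party reduction.** Take a $B$-bit protocol attaining error $\varepsilon$, and let $B_m$ be the number of bits written by site $m$. Fix $m\ge2$. Alice plays site $m$, and Bob plays everyone else. Give Bob $Y_j=\sigma_j$ if another site has a token on pair $j$, and $Y_j=\bot$ otherwise. From $Y$ and independent coins, he can generate the other sites' memberships and data.

At the end, Bob finds the $T_m\in\mathcal T$ that minimizes the squared error over his sites. He posts the nearest point $\hat T_m$ in an $\varepsilon$-net of $\mathcal T$. In all, he writes at most $B'=B+C\log(1/\varepsilon)$ bits.

Suppose $\operatorname{Err}\le\varepsilon$, with minimizer $T$. The triangle inequality and Assumption 1 give $c_0n(M-1)\|T_m-T\|_F^2\le4nM\varepsilon^2$. Consequently,

$$
\frac1{n(M-1)}\sum_{m\ge2}\sum_i\|\hat T_m^{-1}\hat z_i^{(m)}-w_i^{(m)}\|^2\le C\varepsilon^2 .\tag{5}
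$$

Thus (5) holds with probability at least $0.88$. Its constant does not depend on $C_4$. Finally, $\sum_mB_m\le B$ implies

$$
\frac1{M-1}\sum_{m\ge2}(b\,\mathbb EB_m+aB')\le C\min(1,\lambda)B'.\tag{6}
$$

This is where the separate costs in Lemma 4 remove the dependence on $M$.

### A.7 Proof of Theorem 2(a)

Use the rotation prior.

*Step 1: a log-Lipschitz channel.* Take $\phi_m=0$. Let $f_x(\sigma)$ be the law of the list $x$ of site $m$'s tokens on one pair, given that the list is nonempty. The list records patients and signs. For general $\phi_m$, the law is $f_x(R_{\phi_m}\sigma)$.

The list length $k$ is stochastically at most $1+\operatorname{Poisson}(C\lambda)$. Choose $k_0=C(\lambda+\ell)$ so that $\mathbb E[k^2;k>k_0]\le e^{-10\ell}$. Put $\Lambda=C_5\sqrt{k_0\ell}$, and define on $\mathbb R^2$

$$
g_x(\sigma)=\sup_{\sigma'\in\mathbb D}f_x(\sigma')e^{-\Lambda\|\sigma-\sigma'\|},\qquad Z=\sum_xg_x,\qquad \tilde f_x=g_x/Z.
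$$

We claim that $1\le Z\le1+e^{-3\ell}$ on $\mathbb D$. The lower bound holds because $g_x\ge f_x$ there.

For the upper bound, condition on $k$ and the patient labels. The log-likelihood of the signs is concave and $k$-Lipschitz on $\mathbb D$. A net of mesh $1/k$ shows that $\sum_x\sup_{\mathbb D}f_x\le Ck^2$.

The score $\Psi=\nabla\log f_x(\sigma)$ is a sum of $k$ independent centered vectors of norm at most one. For $k\le k_0$, Hoeffding's inequality gives $\mathbb P(\|\Psi\|>u)\le4e^{-u^2/(4k_0)}$. Split the supremum defining $g_x$ at distance $\rho=\Lambda/(8k_0)$ from $\sigma$. Concavity gives

$$
g_x(\sigma)\le f_x(\sigma)e^{\rho(\|\Psi\|-\Lambda)_+}+e^{-\Lambda\rho}\sup_{\mathbb D}f_x .
$$

For $u\ge\Lambda$, the score tail is at most $4e^{-2\rho u}$. Integrating it shows that the first term sums over $x$ to at most $1+4e^{-\Lambda\rho}$. Removing the conditioning gives

$$
Z\le1+Ck_0^2e^{-C_5^2\ell/8}+C\,\mathbb E[k^2;k>k_0]\le1+e^{-3\ell}
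$$

for large $C_5$. This proves the claim.

It follows that $\tilde f$ is within $e^{-3\ell}$ of $f$ in total variation on $\mathbb D$. By construction, $\log\tilde f_x$ is $2\Lambda$-Lipschitz. Replace $f$ by $\tilde f$ on every pair at every site $m\ge2$. The joint law changes by at most $Mqe^{-3\ell}\le0.01$, so (5) still has probability at least $0.87$. We work in this modified model.

*Step 2: adjacent angles.* Let $P_h$ be the law of Alice's data, her coins, the public coins and the transcript, given $\phi_m=h\eta$. Choose $L$ so that $\eta\Lambda^2$ is sufficiently small. We pass from $P_h$ to $P_{h-1}$ in two stages.

First change the angle on the pairs. Apply Lemma 5 to the channel $\tilde f\circ R_{(h-1)\eta}$, independently on each pair. Condition on the resulting indices $\omega_j$, all coins, and Alice's unpaired tokens. Let $X_j$ be her list on pair $j$, with $X_j=\bot$ if it is empty. Blanks occur independently of the values, so Lemma 4 applies with $\theta=C\eta\Lambda^2$. Its law $P$ corresponds to angle $h\eta$, and $Q$ to angle $(h-1)\eta$.

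Next change the angle on Alice's unpaired tokens. Only her anchor counts are affected. Their Poisson means have order $N/p$ and change by a relative amount $O(\eta)$. The resulting divergence is at most $C\lambda\eta^2$.

Pinsker's and Jensen's inequalities now give

$$
\operatorname{TV}(P_h,P_{h-1})\le C\eta\Lambda^2\sqrt{b\,\mathbb E[B_m\mid\phi_m=h\eta]+aB'}+C\eta\sqrt\lambda .\tag{7}
$$

*Step 3: testing.* Tell Alice the set $\{h\eta,(h+L)\eta\}$, with $h\le L$, that contains $\phi_m$. The two corresponding membership matrices are at root-mean-square distance at least $c\tau$. She chooses the one closer to her estimates $\hat T_m^{-1}\hat z_i^{(m)}$.

For large $C_4$, (5) implies that at most one tenth of the sites choose wrongly. The success probability, averaged over $m\ge2$, therefore exceeds $3/4$. For each $m$, on the other hand, it is at most

$$
\tfrac12+\tfrac12\sum_{h=2}^{2L}\operatorname{TV}(P_h,P_{h-1}).
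$$

Sum (7), average over $m$, and use Jensen's inequality and (6). Since $\lambda\le C\Lambda^4\min(1,\lambda)$ and $B'\ge1$, we obtain

$$
1\le C\tau^2\Lambda^4\min(1,\lambda)B'\le C\varepsilon^2\ell^4\lambda(1+\lambda)B'.
$$

This proves (a). ∎

### A.8 Proof of Theorem 2(b) and (c)

Use the sign prior, and let $\varsigma$ be the vector of signs at site $m$. Alice decodes each sign by choosing the nearer of the two possible membership vectors. By (5), for large $C_4$, her error probability averaged over patients and sites is at most $1/4$. Independence of the signs and Fano's inequality give

$$
\frac1{M-1}\sum_{m\ge2}I(\varsigma;\text{Alice's view})\ge cn.\tag{8}
$$

Let $S$ be the set of pairs on which site $m$ has a token from outside group 0, or at least two tokens from group 0. Reveal to both parties a variable $\mathcal R$ consisting of:

- the set $S$ and the points $(\sigma_j)_{j\in S}$;
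- site $m$'s tokens on $S$ and on the unpaired concepts;
- all coins.

*Information in $\mathcal R$.* Compare its law given $\varsigma$ with its law when group 0 has coordinate $0$. Each group-0 token on $S$ contributes at most $\tau^2$ to the divergence. Such a token lies on $S$ exactly when the site has another token on the same pair. The counts are Poisson, so the expected number of these tokens is at most $CnN\min(1,\lambda)$. The anchors contribute at most $C\lambda\tau^2$, and $\lambda\le nN\min(1,\lambda)$. Thus

$$
I(\varsigma;\mathcal R)\le C\tau^2nN\min(1,\lambda)\le Cn\tau^2/\varepsilon_{\rm loc}^2.\tag{9}
$$

*Information in the remainder.* For $j\notin S$, Alice's observation $X_j$ is blank or is a single group-0 token $(i,\pm)$. Given $\mathcal R$ and $\varsigma$, the pairs $(X_j,Y_j)_{j\notin S}$ are independent, with non-blank probabilities at most $a$ and $b$. When both entries are non-blank, the density relative to the product of the marginals is $1\pm\tau\varsigma_i\sigma_j(1)$. Otherwise it is one.

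Because $\mathbb E\sigma_j=0$, the product law $Q$ does not depend on $\varsigma$. Lemma 4 therefore gives

$$
I(\varsigma;\Pi,X\mid\mathcal R)\le\mathbb E\operatorname{KL}(P_{\Pi X\mid\mathcal R,\varsigma}\|Q_{\Pi X\mid\mathcal R})\le C\tau^2(b\,\mathbb EB_m+aB').\tag{10}
$$

Alice's view is a function of $(\mathcal R,\Pi,X)$. Combining (6) with (8)–(10) yields

$$
cn\le Cn\varepsilon^2/\varepsilon_{\rm loc}^2+C\varepsilon^2\lambda B'.
$$

If $\varepsilon/\varepsilon_{\rm loc}$ is small enough, then $B'\ge cn/(\lambda\varepsilon^2)=cp/(N\varepsilon^2)$. This proves (b).

For (c), data processing bounds the divergence in (10) by that of the inputs. This is at most

$$
qab\tau^2\le C\tau^2nN\min(1,M\lambda)\le Cn\tau^2/\varepsilon_{\rm pool}^2,
$$

whatever the value of $B$. Together with (8), (9) and $\varepsilon_{\rm pool}\le\varepsilon_{\rm loc}$, it forces $\varepsilon\ge c\,\varepsilon_{\rm pool}$. ∎

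### A.9 Proof of Corollary 1

By (1) and Markov's inequality, $\mathcal E_1\le C\varepsilon^2$ outside an additional event of probability $0.01$. Site 1 divides part 6 of each record into $\lceil C\ell\rceil$ groups. It applies $\sqrt p\,G_1^\top$ to each group's frequency vector and takes coordinatewise medians. By Chebyshev's and Hoeffding's inequalities, with probability at least $0.99$ all $n$ medians are within $C\sqrt\ell\,\varepsilon$ of the corresponding $Tw_i^{(1)}$.

We use the following consequence of [15, Theorem 3]. Let $T\in\mathcal T$, and consider points in the convex hull of its columns that include those columns. If each point is perturbed by at most $\eta\le c(K,\kappa)$, then successive projection recovers the columns of $T$, up to order, to error $C(K,\kappa)\eta$.

Site 1 applies successive projection to the medians and posts the resulting $\hat T$ in $O(\ell)$ bits. Every site returns $\hat T^{-1}\hat z_i^{(m)}$, which has the stated error. For large $C_2$, the failure probabilities sum to less than $0.1$.

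The lower bounds carry over because permutation matrices belong to $\mathcal T$, and site 1 has pure patients for every topic in the family of Section A.6. ∎
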